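\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=20mm]{geometry}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\B}[1]{\mathbf{#1}}
\newcommand{\Sig}{\boldsymbol{\Sigma}}
\newcommand{\Lam}{\boldsymbol{\Lambda}}
\newcommand{\ph}{\boldsymbol{\phi}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\op}{2\rightarrow 2}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\trace}{trace}

\title{Activity Detection at Nearly Minimal Pilot Length\\ with Quasi-Polynomially Many Receive Antennas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the first part of this work a robustness bound without dimensional factors is derived for covariance estimators whose generating function has a quadratic minimum. The bound holds in the Frobenius norm, and it is shown that no such bound holds in the operator norm. This answers a question of Zarucha, Jung and Caire.

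The second and main part concerns activity detection with $N$ users, $S$ active users and $M$ pilot symbols. Zarucha, Jung and Caire proved that the non-negative least squares and the relaxed maximum likelihood estimator are consistent under a signed kernel condition, which allows $S<\frac12M^2$. With their codebook every estimator needs a number of receive antennas that is exponential in $S$. Here, for every $\theta\in(0,1)$, an explicit codebook is constructed with which both estimators handle every set of $S\leq\frac{1-\theta}{2}M^2$ active users using only $\exp(C\theta^{-10}(\ln N)^7)$ receive antennas. The factor $\frac12$ cannot be increased, and every codebook needs at least a power of $N/S$ antennas when $M^2\asymp S$.
\end{abstract}

\section{Introduction}
The subject of this work is the estimation of a non-negative $S$-sparse vector $\B x\in\mathbb R^N$ from the observations
\begin{equation}\label{eq:model}
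\B y_k=\B A\sqrt{\diag(\B x)}\,\B h_k+\B e_k\in\mathbb C^M,\qquad k=1,\dots,K.
\end{equation}
The vectors $\B h_k\sim\mathcal{CN}(0,\B I)$ and $\B e_k\sim\mathcal{CN}(0,\Sig)$ are all independent, and the positive definite matrix $\Sig$ is known. In random access the column $\B a_n$ of the codebook $\B A\in\mathbb C^{M\times N}$ is the pilot sequence of user $n$, and $\B y_k$ is the signal at the $k$-th receive antenna. The entry $x_n$ is the large scale fading coefficient of user $n$ if this user is active, and zero otherwise.

Write $\mathcal A(\B z):=\sum_{n}z_n\B a_n\B a_n^H$. The sample covariance matrix $\B W:=\frac1K\sum_k\B y_k\B y_k^H$ has expectation $\B X:=\mathcal A(\B x)+\Sig$. Two estimators are commonly built on this fact. The non-negative least squares estimator solves
\begin{equation}\label{eq:nnls}
\min_{\B z\geq0}\ \norm{\mathcal A(\B z)+\Sig-\B W}_2
\end{equation}
with the Frobenius norm, and the relaxed maximum likelihood estimator solves
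\begin{equation}\label{eq:ml}
\min_{\B z\geq0}\ \trace\left((\mathcal A(\B z)+\Sig)^{-1}\B W\right)+\ln\det(\mathcal A(\B z)+\Sig).
\end{equation}
If $N>M^2$, neither of them can recover all non-negative $S$-sparse vectors unless $S<\frac12M^2$. The question treated here is how many receive antennas are needed close to this limit.

\subsection{Prior Work}
For random codebooks with $M^2\gtrsim S(\ln(\mathrm eN/S))^2$, a restricted isometry property and a finite antenna guarantee for \eqref{eq:nnls} were obtained in \cite{fengler}. The consistency of \eqref{eq:ml} in the same regime is due to \cite{chen}, and support recovery by likelihood maximization was also studied in \cite{khanna}.

The logarithmic factor was removed in \cite{nnlr,zjc}. The work \cite{nnlr} introduced the signed kernel condition, which characterizes uniform recovery by non-negative least squares. For $N>M^2$ its order is at most $\lceil\frac12M^2\rceil-1$ \cite[Remark~3.14]{nnlr}. In \cite[Theorem~2.3]{zjc} a class of covariance estimators containing \eqref{eq:ml} was proven to be robust. From this, \cite[Theorem~2.6]{zjc} deduces that under the signed kernel condition both estimators reach any accuracy once $K$ exceeds some $K_0$.

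Two problems were left open in \cite{zjc}. The first is whether the dimensional factor in the robustness bound \cite[Theorem~4.5]{zjc} can be removed. It makes $K_0$ larger for \eqref{eq:ml} than for \eqref{eq:nnls}. The second is the need for better codebooks. The value $K_0$ grows like the inverse square of a robustness constant, and this constant is nearly zero for the Vandermonde type codebook of \cite{nnlr,zjc}. Some decay is unavoidable, but for $M^2\asymp S$ the bound \cite[Theorem~5.2]{nnlr} only forces a power of $S/N$. Vandermonde systems amplify noise exponentially in $S$, as is known from super-resolution \cite{mc}. No published codebook with $M^2\asymp S$ and $N/S$ growing like a power of $S$ seems to avoid this exponential loss.

Several known ideas enter the construction below. Polynomial certificates for non-negative sparse vectors go back to the neighborliness of cyclic polytopes, see \cite{dt}. Pascal matrices and Kronecker powers of the $2\times2$ Pascal matrix are the standard examples of universally decodable matrices \cite{tv,gv}, and such matrices were used over the reals in \cite{rtv}. Generating many exponents as pairwise combinations of a few is the principle of nested arrays \cite{pv}.

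\subsection{This Work's Contribution}
The first part sharpens \cite[Theorem~2.3]{zjc} for generating functions with a quadratic minimum, which include the one behind \eqref{eq:ml}. In the Frobenius norm the estimation error is bounded by a multiple of the perturbation that does not depend on $M$. In the operator norm a factor $\sqrt M$ is shown to be necessary.

The second part contains the main result, which strengthens \cite[Theorems~2.5 and~2.6]{zjc}. A deterministic codebook is given for which
\[
S\leq\frac{1-\theta}{2}M^2\qquad\text{and}\qquad K\geq\exp\left(C\theta^{-10}(\ln N)^7\right)
\]
suffice for both estimators at fixed power, accuracy and confidence. In contrast, it is proven that every estimator needs $K\geq\frac18(N/\pi)^{4S-2}$ with the normalized codebook of \cite{zjc} when $N\geq2M^2$. Hence, for $N$ polynomial in $M$, the number of antennas drops from exponential to quasi-polynomial, and only an arbitrarily small fraction of the active users is given up.

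The codebook is self-similar along a binary tree of users. Subtrees with few active users are resolved by polynomials of logarithmic degree. Larger subtrees are merged by a matrix that wastes almost no dimensions. This matrix is a Kronecker product, which makes it possible to realize the whole scheme by outer products $\B a_n\B a_n^H$.

\subsection{Notation}
The positive definite Hermitian $M\times M$ matrices form the set $\mathbb{HPD}^M$, and $\lambda_m(\cdot)$ are the eigenvalues of a Hermitian matrix. For vectors and matrices $\norm{\cdot}_p$ is the entrywise $\ell_p$ norm, while $\norm{\cdot}_{p\rightarrow p}$ is the operator norm on $\ell_p$. For a polynomial $f$, $\norm f_1$ is the sum of the moduli of its coefficients. Kronecker products are indexed lexicographically, with the last factor running fastest. The imaginary unit is $\ii$, and $C$ is an absolute constant whose value may change between occurrences.

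\section{Main Results}
\subsection{Robustness of Covariance Estimation}
For $g:(0,\infty)\rightarrow\mathbb R$ and $\B Z,\B W\in\mathbb{HPD}^M$ set
\[
F(\B Z,\B W):=\sum_{m=1}^Mg\left(\lambda_m\left(\B W^{\frac12}\B Z^{-1}\B W^{\frac12}\right)\right).
\]
The estimators of \cite{zjc} minimize $F(\cdot,\B W)$ over a model $\mathcal H\subset\mathbb{HPD}^M$.

\begin{Definition}
The function $g$ is called sufficiently quadratic with ratio $\chi\geq1$ if for some $\alpha>0$
\[
g(x)-g(1)\geq\alpha\min\left\{\abs{x-1},\tfrac12\right\}^2\ \text{ for }x>0,\qquad
g(x)-g(1)\leq\alpha\chi^2(x-1)^2\ \text{ for }\abs{x-1}\leq\tfrac12.
\]
\end{Definition}

For $g(x)=x-\ln x$ one has $F(\B Z,\B W)=\trace(\B Z^{-1}\B W)+\ln\det\B Z-\ln\det\B W$, which gives the estimator \eqref{eq:ml}. This $g$ is monotone on either side of $1$ and satisfies $\frac49\leq g''\leq4$ on $[\frac12,\frac32]$. It is therefore sufficiently quadratic with $\alpha=\frac29$ and $\chi=3$.

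\begin{Theorem}\label{thm:robust}
Let $g$ be sufficiently quadratic with ratio $\chi$, let $\B X\in\mathcal H\subset\mathbb{HPD}^M$, and let $\B W\in\mathbb{HPD}^M$ satisfy
$\Delta:=\|\B X^{-\frac12}(\B W-\B X)\B X^{-\frac12}\|_2<\frac1{2\chi}$. Then every minimizer $\B Z$ of $F(\cdot,\B W)$ over $\mathcal H$ obeys
\[
\norm{\B X^{-\frac12}(\B Z-\B X)\B X^{-\frac12}}_2\leq(1+3\chi)\Delta.
\]
On the other hand, let $g(x)=x-\ln x$ and $\B X=\B I$. There is a ray $\mathcal H$ starting at $\B X$ such that for $\B W=(1+\rho)\B I$ with $0<\rho\leq8/\sqrt M$ every minimizer obeys
$\norm{\B Z-\B X}_{\op}\geq\frac{\sqrt M}{8}\norm{\B W-\B X}_{\op}$.
\end{Theorem}
\begin{proof}
See Section~\ref{sec:robust}.
\end{proof}

In the operator norm the first statement loses a factor $\sqrt M$, where \cite[Theorem~3.7]{zjc} loses $M$. That order can also be extracted from \cite[Theorem~3.5]{zjc}. The new points are that it is sharp, and that it disappears in the norm used by \eqref{eq:nnls}.

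\subsection{Application to Activity Detection}
The following quantity is one of the robustness constants of \cite{nnlr}.

\begin{Definition}
The robustness constant of order $S$ of a codebook $\B A$ is
\[
\tau_S(\B A):=\min\left\{\norm{\mathcal A(\B v)}_2:\ \B v\in\mathbb R^N,\ \norm{\B v}_1=1,\ \B v\text{ has at most $S$ negative entries}\right\}.
\]
\end{Definition}

The signed kernel condition of order $S$ is the statement $\tau_S(\B A)>0$. The next theorem makes it quantitative.

\begin{Theorem}\label{thm:codebook}
Let $2\leq M\leq N$.
\begin{enumerate}
\item For every $\theta\in(0,1)$ there is an explicit $\B A\in\mathbb C^{M\times N}$ with unit norm columns such that
\[
\tau_S(\B A)\geq\exp\left(-C\theta^{-10}(\ln N)^7\right)\qquad\text{for all }S\leq\frac{1-\theta}2M^2.
\]
\item There is an explicit $\B A\in\mathbb C^{M\times N}$ with unit norm columns such that $\tau_S(\B A)\geq\exp(-CM^4\ln N)$ for all $S\leq\lceil\frac12M^2\rceil-1$.
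\end{enumerate}
\end{Theorem}
\begin{proof}
See Section~\ref{sec:codebook}.
\end{proof}

The second statement is needed to prove the first one for small $M$. It also closes a gap in the literature.

\begin{Remark}
The codebook printed in the proof of \cite[Theorem~2.5]{zjc} has $\abs{a_{m,n}}^2=1/m$ for all $n$. The diagonal of $\mathcal A(\B v)$ then depends only on $\sum_nv_n$, so $\mathcal A$ has real rank at most $M^2-M+1$. For $N\geq M^2-M+2$ some non-zero real kernel vector has at most $M^2-M+2$ non-zero entries. After a change of sign at most half of them are negative. That codebook thus has order at most $\frac12M(M-1)$, which is below the stated order if $M\geq3$. The existence claim of \cite[Theorem~2.5]{zjc} is nevertheless true by the second statement above.
\end{Remark}

With the first codebook one obtains the main result.

\begin{Theorem}\label{thm:main}
Let $2\leq M\leq N$, $\theta\in(0,1)$ and $S\leq\frac{1-\theta}2M^2$, and let $\B A$ be the first codebook of Theorem~\ref{thm:codebook}. Let $\Sig\in\mathbb{HPD}^M$, let $\B x\geq0$ be $S$-sparse, and let $\epsilon>0$ and $p\in(0,1)$. If
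\begin{equation}\label{eq:K}
K\geq\exp\left(C\theta^{-10}(\ln N)^7\right)\,\ln\left(\frac2{1-p}\right)\max\left\{1,\frac{(\norm{\B x}_1+\norm{\Sig}_{\op})^2}{\epsilon^2}\right\},
\end{equation}
then with probability at least $p$ all minimizers $\B z$ of \eqref{eq:nnls} and of \eqref{eq:ml} obey
$\norm{\B x-\B z}_2\leq\norm{\B x-\B z}_1\leq\epsilon$.
\end{Theorem}
\begin{proof}
See Section~\ref{sec:main}.
\end{proof}

The codebook depends only on $M$, $N$ and $\theta$, so the probability refers to the channels and the noise alone. If $\epsilon$ is less than half of the smallest non-zero entry of $\B x$, then $\{n:z_n>\epsilon\}$ is exactly the set of active users. The choice $\theta=1/\ln N$ gives $S=(\frac12-o(1))M^2$ with $\exp(C(\ln N)^{17})$ antennas. Lower bounds on $K$ are proven in Section~\ref{sec:antennas}.

\section{Proof of Theorem~\ref{thm:robust}: Robustness of Covariance Estimation}\label{sec:robust}
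The value $F(\B Z,\B W)$ depends only on the eigenvalues of $\B Z^{-1}\B W$. It does not change if both arguments are multiplied by $\B X^{-\frac12}$ from both sides, so one may assume $\B X=\B I$. Then all eigenvalues of $\B W$ lie in $[\frac12,\frac32]$. Let $\mu_m$ be the eigenvalues of $\B W^{\frac12}\B Z^{-1}\B W^{\frac12}$. Since $\B Z$ is a minimizer,
\[
\alpha\sum_m\min\left\{\abs{\mu_m-1},\tfrac12\right\}^2\leq F(\B Z,\B W)-Mg(1)\leq F(\B I,\B W)-Mg(1)\leq\alpha\chi^2\Delta^2<\frac\alpha4.
\]
Hence $\abs{\mu_m-1}<\frac12$ for all $m$, and $\sum_m(\mu_m-1)^2\leq\chi^2\Delta^2$. The eigenvalues of $\B W^{-\frac12}\B Z\B W^{-\frac12}$ are $\mu_m^{-1}$, and $\abs{\mu_m^{-1}-1}\leq2\abs{\mu_m-1}$. It follows that
\[
\norm{\B Z-\B W}_2\leq\norm{\B W}_{\op}\norm{\B W^{-\frac12}\B Z\B W^{-\frac12}-\B I}_2\leq\tfrac32\cdot2\chi\Delta.
\]
Adding $\norm{\B W-\B I}_2=\Delta$ gives the first statement.

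For the second statement let $\B b:=(1,M^{-\frac12},\dots,M^{-\frac12})$ and $\mathcal H:=\{\B I+z\diag(\B b):z\geq0\}$. One has $\sum_mb_m^2\leq2$ and $\sum_mb_m\geq\sqrt M$. For $0\leq z\leq1$ the derivative of the objective with respect to $z$ is
\[
\sum_m\frac{b_m(zb_m-\rho)}{(1+zb_m)^2}\leq2z-\frac{\rho\sqrt M}4.
\]
This is negative for $z<\rho\sqrt M/8$. Every minimizer thus has $\norm{\B Z-\B I}_{\op}=z\geq\rho\sqrt M/8$. \qed

\medskip
The linear operator $z\mapsto z\diag(\B b)$ is admissible in \cite[Theorem~4.5]{zjc}, and its robustness constant in the operator norm is $1$. So that theorem cannot be made independent of $M$ in the norm and generality in which it is stated.

\section{Proof of Theorem~\ref{thm:codebook}: Construction of the Codebooks}\label{sec:codebook}
Deleting columns or appending zero rows does not decrease $\tau_S$. Further, suppose that $\B A$ arises from $\tilde{\B A}$ by normalizing its non-zero columns $\tilde{\B a}_n$. The substitution $v_n\mapsto v_n/\norm{\tilde{\B a}_n}_2^2$ preserves signs, and so
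\begin{equation}\label{eq:normalize}
\tau_S(\B A)\geq\tau_S(\tilde{\B A})/\max_n\norm{\tilde{\B a}_n}_2^2.
\end{equation}
The operator belonging to $\tilde{\B A}$ is denoted by $\tilde{\mathcal A}$.

\subsection{Codebooks of Maximal Order}
The starting point is a quantitative form of the usual polynomial certificate.

\begin{Lemma}\label{lem:moments}
Let finitely many points $\xi_n\in[0,1]$ have mutual distances at least $\gamma\in(0,1]$, and let the real vector $\B v$ have exactly $t$ negative entries. Then
\[
\max_{0\leq j\leq2t}\Big|\sum_nv_n\xi_n^j\Big|\geq(\gamma/3)^{2t}\norm{\B v}_1.
\]
\end{Lemma}
\begin{proof}
Set $f(\xi):=\prod_{l:v_l<0}\left((\xi-\xi_l)^2-\gamma^2/2\right)$. At $\xi=\xi_n$ every factor has modulus at least $\gamma^2/2$, and a factor is negative exactly if $l=n$. Hence $\sum_nv_nf(\xi_n)\geq(\gamma^2/2)^t\norm{\B v}_1$. The claim follows because $f$ has degree $2t$ and $\norm f_1\leq4^t$.
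\end{proof}

\begin{proof}[Proof of the second statement of Theorem~\ref{thm:codebook}]
Set $d:=M^2$, $\rho:=\frac14(18d^2MN)^{-d}$ and
\[
\tilde a_{m,n}:=\exp\left((1+\ii)m\rho n\right),\qquad1\leq m\leq M,\quad1\leq n\leq N.
\]
Let $\norm{\B v}_1=1$, and let $\B v$ have $t\leq\lceil d/2\rceil-1$ negative entries, so that $2t\leq d-1$. The entries of $\tilde{\mathcal A}(\B v)$ are the values of $h(\zeta):=\sum_nv_n\exp(\zeta\rho n)$ at the $d$ points $\zeta_{m,l}:=m+l+\ii(m-l)$. These points have modulus at most $2M$ and mutual distances at least $1$.

Let $f$ be the Taylor polynomial of $h$ at $0$ of order $d-1$. By Lemma~\ref{lem:moments} with $\xi_n=\rho n$, some coefficient of $f$ has modulus at least $(\rho/3)^{d-1}/(d-1)!\geq\rho^{d-1}(3d)^{-d}$. Lagrange interpolation gives
\[
\norm f_1\leq d(1+2M)^{d-1}\max_{m,l}\abs{f(\zeta_{m,l})}\leq(3d)^d\max_{m,l}\abs{f(\zeta_{m,l})}.
\]
So $\abs f\geq\rho^{d-1}(3d)^{-2d}$ at one of the points. Since $2MN\rho\leq1$, at all of them
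\[
\abs{h-f}\leq2(2MN\rho)^d=\tfrac12\rho^{d-1}(3d)^{-2d}.
\]
Therefore $\|\tilde{\mathcal A}(\B v)\|_2\geq\frac12\rho^{d-1}(3d)^{-2d}\geq\rho^d$. As $\norm{\tilde{\B a}_n}_2^2\leq3M$ and $M\leq N$, \eqref{eq:normalize} yields $\tau_S(\B A)\geq\rho^d/(3M)\geq\exp(-CM^4\ln N)$.
\end{proof}

\subsection{Kronecker Products of Pascal Matrices}
For the rest of this section coordinates are numbered from $0$. Let $\B P_J:=\left(\binom jl\right)_{0\leq j,l<J}$ be the lower triangular Pascal matrix.

\begin{Definition}
A real square matrix $\B G$ has window constant $\Gamma$ if
$\norm{\B c}_\infty\leq\Gamma\max_{j\in I}\abs{(\B G\B c)_j}$
for every set $I$ of consecutive row indices and every $\B c$ supported on the first $\#I$ coordinates. An empty maximum is read as $0$.
\end{Definition}

\begin{Lemma}\label{lem:sierpinski}
The Kronecker power $\B P_2^{\otimes r}$ has window constant $4^r$.
\end{Lemma}
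\begin{proof}
The case $r=0$ is trivial. Suppose that $\B G$ has window constant $\Gamma$, and let $I$ and $\B c$ be given for $\B G\otimes\B P_2$. Put $b:=\#I$, and let $\mu$ be the maximum over $I$. Let $\B c^0$ and $\B c^1$ consist of the even and the odd coordinates of $\B c$. They are supported on the first $\lceil b/2\rceil$ and $\lfloor b/2\rfloor$ coordinates respectively, and
\[
\abs{(\B G\B c^0)_j}\leq\mu\ \text{ on }I_0:=\{j:2j\in I\},\qquad
\abs{(\B G(\B c^0+\B c^1))_j}\leq\mu\ \text{ on }I_1:=\{j:2j+1\in I\}.
\]
If $b$ is even, both sets have $b/2$ elements, so $\B c^0$ and $\B c^0+\B c^1$ are bounded by $\Gamma\mu$. If $b$ is odd, the two sets are nested and have $\lfloor b/2\rfloor$ and $\lceil b/2\rceil$ elements. On the smaller one $\abs{(\B G\B c^1)_j}\leq2\mu$, which gives $\norm{\B c^1}_\infty\leq2\Gamma\mu$. The larger one bounds $\B c^0$ or $\B c^0+\B c^1$ by $\Gamma\mu$. In all cases $\norm{\B c}_\infty\leq3\Gamma\mu$, and the claim follows by induction.
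\end{proof}

\begin{Lemma}\label{lem:window}
Let $Q=2^q$ and $\B T:=\B P_2^{\otimes q}$. Then $\B G:=\B T\otimes\B T\otimes\B P_J$ has window constant $\Gamma:=16^JQ^8$, and $\norm{\B G}_{\infty\rightarrow\infty}\leq\Gamma$.
\end{Lemma}
\begin{proof}
The row sums of $\B G$ are at most $Q^22^J\leq\Gamma$. The matrix $\B T':=\B T\otimes\B T$ has entries in $\{0,1\}$, and it has window constant $Q^4$ by Lemma~\ref{lem:sierpinski}. Let $I$ and $\B c$ be given, write $\#I=b_1J+b_0$ with $0\leq b_0<J$, and let $\mu$ be the maximum over $I$. Define the polynomials $f_l(\xi):=\sum_{j<J}c_{lJ+j}\binom\xi j$ for $l<Q^2$, and $f_{Q^2}:=0$. Then $f_l=0$ for $l>b_1$, the degree of $f_{b_1}$ is less than $b_0$, and
\[
(\B G\B c)_{jJ+\xi}=\sum_{l<Q^2}T'_{j,l}f_l(\xi)\qquad\text{for }\xi\in\Xi:=\{0,\dots,J-1\}.
\]
Each set $I_\xi:=\{j:jJ+\xi\in I\}$ consists of consecutive indices. It has $b_1+1$ elements for exactly $b_0$ values of $\xi$, and $b_1$ elements for the others.

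At these $b_0$ values the window constant of $\B T'$ gives $\abs{f_{b_1}(\xi)}\leq Q^4\mu$. They are distinct integers in $\Xi$, so for $b_0\geq1$ Lagrange interpolation yields
\[
\max_{\xi\in\Xi}\abs{f_{b_1}(\xi)}\leq Q^4\mu\sum_{l=0}^{b_0-1}\frac{J^{b_0-1}}{l!\,(b_0-1-l)!}=Q^4\mu\frac{(2J)^{b_0-1}}{(b_0-1)!}\leq\mathrm e^{2J}Q^4\mu.
\]
For $b_0=0$ the final bound is trivial, since $f_{b_1}=0$. Now fix any $\xi\in\Xi$. Apply the window constant of $\B T'$ to the vector $(f_0(\xi),\dots,f_{b_1-1}(\xi),0,\dots,0)$ and to $b_1$ consecutive elements of $I_\xi$. Together with the previous bound this shows
\[
\abs{f_l(\xi)}\leq Q^4(\mu+\mathrm e^{2J}Q^4\mu)\leq2\mathrm e^{2J}Q^8\mu\qquad\text{for all }l.
\]
Finally, $c_{lJ+j}$ is the $j$-th forward difference of $f_l$ at $0$. Its modulus is thus at most $2^{J-1}\cdot2\mathrm e^{2J}Q^8\mu\leq\Gamma\mu$.
\end{proof}

\subsection{Self-Similar Vectors}
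Fix integers $L\geq1$, $R\geq L$, $J\geq3$ and $q\geq0$. Let $Q$, $\B T$, $\B G$ and $\Gamma$ be as in Lemma~\ref{lem:window}, and set
\[
\eta:=\Gamma^{-4},\qquad\delta:=\eta^2,\qquad\beta_1:=3RJ,\qquad\beta_2:=3R(J+q\beta_1),\qquad E:=9(1+q)^2R^2J.
\]
Define the diagonal matrices
\[
\Lam_0:=\diag\left(\delta^j\right)_{j<J},\qquad\Lam_r:=\diag\left(\delta^{\beta_r\log_2(1+j)}\right)_{j<Q}\ \text{ for }r=1,2,\qquad\Lam:=\Lam_2\otimes\Lam_1\otimes\Lam_0.
\]
An index $j<Q^2J$ is written in digits as $j=(j_2Q+j_1)J+j_0$ with $j_0<J$ and $j_1,j_2<Q$. The $j$-th diagonal entry of $\Lam$ is $\delta^{e(j)}$, where
\begin{equation}\label{eq:e}
e(j):=j_0+\beta_1\log_2(1+j_1)+\beta_2\log_2(1+j_2)\leq(1+q)\beta_2\leq E.
\end{equation}
The range $E$ is only polylogarithmic in $Q$. Still, the weights separate any two indices whose ratio is not close to $1$.

\begin{Lemma}\label{lem:weights}
If two indices satisfy $j'+1>(1+\frac1R)(j+1)$, then $e(j')\geq e(j)+1$.
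\end{Lemma}
\begin{proof}
Let $r$ be the most significant position in which the digits differ, so that $j'_r\geq j_r+1$. For $r=0$ the claim is immediate. Let $r\geq1$. The hypothesis remains true if the common leading digits are removed from both indices. Dividing by the place value of digit $r$ then gives $1+j'_r\geq(1+\frac1R)j_r$. Averaging this inequality and $1+j'_r\geq j_r+2$ with weights $\frac13$ and $\frac23$ yields
\[
1+j'_r\geq\left(1+\tfrac1{3R}\right)(1+j_r),\qquad\text{and so}\qquad\log_2(1+j'_r)-\log_2(1+j_r)\geq\tfrac1{3R}.
\]
For $r=1$ it follows that $e(j')-e(j)\geq\frac{\beta_1}{3R}-(J-1)=1$. For $r=2$ it follows that $e(j')-e(j)\geq\frac{\beta_2}{3R}-q\beta_1-(J-1)=1$.
\end{proof}

To every binary word $w$ a vector $\ph_w\in\mathbb R^{Q^2J}$ is assigned by
\begin{equation}\label{eq:phi}
\ph_\emptyset:=(1,0,\dots,0)^T,\qquad\ph_{0w}:=\Lam\ph_w,\qquad\ph_{1w}:=\Lam\B G\ph_w.
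\end{equation}
Both $\Lam$ and $\B G$ are Kronecker products, and $\B P_J$ maps $(\xi^j)_{j<J}$ to $((1+\xi)^j)_{j<J}$. Consequently
\begin{equation}\label{eq:factor}
\ph_w=\B u_{2,w}\otimes\B u_{1,w}\otimes\left(\xi_w^j\right)_{j<J},\qquad\xi_w:=\sum_{l\geq1}w_l\delta^l\in[0,2\delta].
\end{equation}
Here $\B u_{r,w}\in\mathbb R^Q$ obeys the recursion \eqref{eq:phi} with $\Lam_r$ and $\B T$ in place of $\Lam$ and $\B G$. The matrix $\B T$ has entries in $\{0,1\}$ and its top row is $(1,0,\dots,0)$. Further, $\beta_2\geq\beta_1$ and $Q\delta\leq\eta$. Induction on the length of $w$ therefore gives
\begin{equation}\label{eq:u}
(\B u_{r,w})_0=1,\qquad0\leq(\B u_{r,w})_j\leq Q\delta^{\beta_1}\leq\eta\delta^{2LJ}\leq1\quad\text{for }j\geq1.
\end{equation}

\subsection{Short Vectors}
Linear combinations of the $\ph_w$ are controlled through the following notion.

\begin{Definition}
A vector $\B c\in\mathbb R^{Q^2J}$ is called $m$-short if $\abs{c_j}\leq\eta\norm{\B c}_\infty$ for all $j\geq m$.
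\end{Definition}

The next lemma treats combinations with few negative coefficients. It is the only step of this subsection in which signs play a role.

\begin{Lemma}\label{lem:light}
Let $0\leq h\leq L$, and let $\B v=(v_w)_{w\in\{0,1\}^h}$ be real with exactly $t$ negative entries, where $2t+1\leq J$. Then $\B c:=\sum_wv_w\ph_w$ is $(2t+1)$-short and $\norm{\B c}_\infty\geq\delta^{2LJ}\norm{\B v}_1$.
\end{Lemma}
\begin{proof}
By \eqref{eq:factor} and \eqref{eq:u}, $c_j=\sum_wv_w\xi_w^j$ for $j<J$. The points $\xi_w$ have mutual distances at least $\delta^L/2$, and $\delta^L/6\geq\delta^{2L}$. So Lemma~\ref{lem:moments} gives the lower bound. For $j\geq J$, \eqref{eq:u} now yields $\abs{c_j}\leq\eta\delta^{2LJ}\norm{\B v}_1\leq\eta\norm{\B c}_\infty$.

It remains to consider $j=2t+l<J$ with $l\geq1$. The polynomial $f(\xi):=\prod_{w:v_w<0}(\xi-\xi_w)^2$ is monic of degree $2t$, and $\norm f_1\leq(1+2\delta)^J\leq1+4J\delta\leq2$. All products $v_wf(\xi_w)$ are non-negative, and hence
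\[
0\leq\sum_wv_wf(\xi_w)\xi_w^l\leq2\delta\sum_wv_wf(\xi_w)\leq4\delta\norm{\B c}_\infty.
\]
The first of these two sums differs from $c_{2t+l}$ by at most $(\norm f_1-1)\norm{\B c}_\infty$. It follows that $\abs{c_{2t+l}}\leq(4+4J)\delta\norm{\B c}_\infty\leq\eta\norm{\B c}_\infty$.
\end{proof}

When two short vectors are merged, their lengths essentially add and the tolerance $\eta$ is restored. For this reason errors do not accumulate along the tree.

\begin{Lemma}\label{lem:merge}
Let $\B c$ be $m$-short and $\B c'$ be $m'$-short, where $m,m'$ are positive integers with $m+m'\leq Q^2J$. Then $\B c'':=\Lam(\B c+\B G\B c')$ is $\lfloor(1+\frac1R)(m+m')\rfloor$-short and
\[
\norm{\B c''}_\infty\geq\delta^{E+1}\max\{\norm{\B c}_\infty,\norm{\B c'}_\infty\}.
\]
\end{Lemma}
\begin{proof}
Put $\nu:=\max\{\norm{\B c}_\infty,\norm{\B c'}_\infty\}$ and $\B d:=\B c+\B G\B c'$. Let $j<m+m'$ maximize $\abs{d_j}$ among these indices, and set $\mu:=\abs{d_j}$. Let $\hat{\B c}$ and $\hat{\B c}'$ be the truncations of $\B c$ and $\B c'$ to their first $m$ and $m'$ coordinates. As $\eta<1$, truncation does not change their maximum norms. The first $m+m'$ coordinates of $\hat{\B c}+\B G\hat{\B c}'$ are bounded by $\hat\mu:=\mu+2\Gamma\eta\nu$.

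The vector $\hat{\B c}$ vanishes on $I:=\{m,\dots,m+m'-1\}$, so Lemma~\ref{lem:window} gives $\norm{\hat{\B c}'}_\infty\leq\Gamma\hat\mu$. The first $m$ coordinates then give $\norm{\hat{\B c}}_\infty\leq\hat\mu+\Gamma^2\hat\mu$. Thus $\nu\leq2\Gamma^2\hat\mu\leq2\Gamma^2\mu+\nu/2$, and therefore
\[
\nu\leq4\Gamma^2\mu,\qquad\norm{\B d}_\infty\leq2\Gamma\nu\leq\Gamma^4\mu=\mu/\eta.
\]
By \eqref{eq:e}, $\abs{c''_j}=\delta^{e(j)}\mu\geq\delta^{E+1}\nu$. Every index $j'\geq\lfloor(1+\frac1R)(m+m')\rfloor$ satisfies $j'+1>(1+\frac1R)(j+1)$. For such $j'$ Lemma~\ref{lem:weights} yields $|c''_{j'}|\leq\delta^{e(j)+1}\mu/\eta=\eta\abs{c''_j}$.
\end{proof}

\begin{Proposition}\label{prop:tree}
Assume that
\begin{equation}\label{eq:budget}
2S+1\leq J\qquad\text{or}\qquad\left(1+\tfrac1R\right)^L\left(1+\tfrac LJ\right)(2S+1)\leq Q^2J.
\end{equation}
Then every real $\B v=(v_w)_{w\in\{0,1\}^L}$ with at most $S$ negative entries obeys $\norm{\sum_wv_w\ph_w}_\infty\geq\delta^{2LE}\norm{\B v}_1$.
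\end{Proposition}
\begin{proof}
For a word $s$ of length $L-h$ let $\B v_s:=(v_{sw})_{w\in\{0,1\}^h}$, let $t_s$ be the number of its negative entries, and set $\B c_s:=\sum_wv_{sw}\ph_w$. The vector to be bounded is $\B c_\emptyset$. By \eqref{eq:phi},
\[
\B c_s=\Lam(\B c_{s0}+\B G\B c_{s1})\qquad\text{for }h\geq1.
\]
Call $s$ light if $2t_s+1\leq J$, and heavy otherwise. If the empty word is light, the claim follows from Lemma~\ref{lem:light}. So let it be heavy, in which case the second condition in \eqref{eq:budget} holds.

Prefixes of heavy words are heavy, and words of length $L$ are light because $J\geq3$. A heavy word has $t_s\geq J/2$, so there are at most $2S/J$ of each length. Their total number $H$ is thus at most $2SL/J$. Call the light children of heavy words terminal. They are the leaves of a full binary tree with $H$ inner nodes. Hence there are $H+1$ of them, and their blocks $\B v_s$ partition $\B v$.

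Set $m_s:=2t_s+1$ for terminal $s$, and $m_s:=\lfloor(1+\frac1R)(m_{s0}+m_{s1})\rfloor$ for heavy $s$. Every heavy $s$ then satisfies
\[
m_{s0}+m_{s1}\leq m_s\leq m_\emptyset\leq\left(1+\tfrac1R\right)^L(2S+H+1)\leq Q^2J.
\]
By Lemma~\ref{lem:light}, $\B c_s$ is $m_s$-short for terminal $s$. Proceeding towards the root, Lemma~\ref{lem:merge} applies at every heavy word and shows that the same holds there. The lower bounds of the two lemmas combine to
\[
\norm{\B c_\emptyset}_\infty\geq\delta^{L(E+1)}\norm{\B c_s}_\infty\geq\delta^{L(E+1+2J)}\norm{\B v_s}_1\qquad\text{for every terminal }s.
\]
Some terminal word has $\norm{\B v_s}_1\geq2^{-L}\norm{\B v}_1\geq\delta^L\norm{\B v}_1$. Since $2+2J\leq E$, the claim follows.
\end{proof}

\subsection{Conclusion of Theorem~\ref{thm:codebook} by a Factorization Argument}
It remains to obtain the $Q^2J$ coordinates of $\ph_w$ from the outer product of a complex vector whose length is only slightly larger than $Q\sqrt J$.

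\begin{Lemma}\label{lem:outer}
Let $J=D^2$ with an integer $D\geq36$. There are non-zero complex vectors $\tilde{\B a}_w$, $w\in\{0,1\}^L$, of common length at most $Q(D+6\sqrt D)$ and with $\norm{\tilde{\B a}_w}_\infty\leq2$, such that
\[
\Big\|\sum_wv_w\ph_w\Big\|_\infty\leq3\big\|\tilde{\mathcal A}(\B v)\big\|_\infty\qquad\text{for all real }\B v.
\]
\end{Lemma}
\begin{proof}
Let $\sigma:=\lceil\sqrt{2D}\rceil$ and $B:=\{0,1,\dots,\sigma-1\}\cup\{\sigma,2\sigma,\dots,(\sigma-1)\sigma\}$. Every integer from $0$ to $2D-2$ is a sum of two elements of $B$, and $\#B\leq2\sqrt{2D}+1\leq3\sqrt D$. Define
\begin{align*}
\B b_{1,w}&:=\B u_{1,w}\otimes\left(\xi_w^{j}\right)_{j<D},&\B b'_{1,w}&:=\B u_{1,w}\otimes\left(\xi_w^{j}\right)_{j\in B},\\
\B b_{2,w}&:=\B u_{2,w}\otimes\left(\xi_w^{Dj}\right)_{j<D},&\B b'_{2,w}&:=\B u_{2,w}\otimes\left(\xi_w^{Dj}\right)_{j\in B},
\end{align*}
and
\begin{equation}\label{eq:codebook}
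\tilde{\B a}_w:=\begin{bmatrix}\B b_{1,w}+\mathrm e^{\ii\pi/4}\B b_{2,w}\\\B b'_{1,w}\\\B b'_{2,w}\end{bmatrix}.
\end{equation}
The length is $Q(D+2\#B)$. By \eqref{eq:u} all entries have modulus at most $2$, and one of them equals $1$.

By \eqref{eq:factor} the entries of $\B b_{1,w}\B b_{2,w}^T$ are exactly the coordinates of $\ph_w$. So the real matrix $\B V:=\sum_wv_w\B b_{1,w}\B b_{2,w}^T$ satisfies $\norm{\B V}_\infty=\norm{\sum_wv_w\ph_w}_\infty$. The upper left block of $\tilde{\mathcal A}(\B v)$ equals
\[
\sum_wv_w\B b_{1,w}\B b_{1,w}^T+\sum_wv_w\B b_{2,w}\B b_{2,w}^T+\mathrm e^{-\ii\pi/4}\left(\B V+\ii\B V^T\right).
\]
By the choice of $B$, every entry of $\sum_wv_w\B b_{r,w}\B b_{r,w}^T$ is also an entry of $\sum_wv_w\B b'_{r,w}(\B b'_{r,w})^T$, which is another diagonal block of $\tilde{\mathcal A}(\B v)$. Hence $\norm{\B V}_\infty\leq\norm{\B V+\ii\B V^T}_\infty\leq3\|\tilde{\mathcal A}(\B v)\|_\infty$.
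\end{proof}

\begin{proof}[Proof of the first statement of Theorem~\ref{thm:codebook}]
Set $M_0:=10^4\theta^{-2}$. Since $S<\frac12M^2$, one has $S\leq\lceil\frac12M^2\rceil-1$. For $M<M_0$ the codebook of the second statement therefore has $\tau_S(\B A)\geq\exp(-C\theta^{-8}\ln N)$, which suffices.

Let $M\geq M_0$ and $L:=\lceil\log_2N\rceil$. Let $q\geq0$ be minimal such that $\mu:=M/2^q<2M_0\sqrt L$. Then $\mu\geq M_0$ and $q\leq L$, and $\mu\geq M_0\sqrt L$ if $q\geq1$. Choose
\[
D:=\left\lceil\left(1-\tfrac\theta8\right)\mu\right\rceil,\qquad J:=D^2,\qquad R:=\left\lceil8L/\theta\right\rceil.
\]
From $\sqrt\mu\geq100/\theta$ one gets $36\leq D\leq\mu$ and $D+6\sqrt D\leq(1-\frac\theta8)\mu+7\sqrt\mu\leq\mu$. So the vectors \eqref{eq:codebook} have length at most $Q\mu=M$. Take $N$ of them, pad them with zeros and normalize them to obtain $\B A$.

Next, \eqref{eq:budget} is verified. One has
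\[
Q^2J\geq\left(1-\tfrac\theta4\right)M^2\qquad\text{and}\qquad2S+1\leq(1-\theta)M^2+1\leq\left(1-\tfrac{3\theta}4\right)M^2.
\]
For $q=0$ this gives the first condition. For $q\geq1$ one has $J\geq8L/\theta$, and thus $(1+\frac1R)^L(1+\frac LJ)\leq\mathrm e^{\theta/4}\leq1+\frac\theta2$. The second condition follows from $(1+\frac\theta2)(1-\frac{3\theta}4)\leq1-\frac\theta4$.

Now Proposition~\ref{prop:tree}, Lemma~\ref{lem:outer} and \eqref{eq:normalize} yield $\tau_S(\B A)\geq\delta^{2LE}/(12M)$. The parameters satisfy
\[
J\leq C\theta^{-4}L,\qquad\ln(1/\delta)=8\ln\Gamma\leq C\theta^{-4}L,\qquad E\leq C\theta^{-6}L^5.
\]
Since $M\leq N$ and $L\leq C\ln N$, it follows that $\ln(1/\tau_S(\B A))\leq C\theta^{-10}(\ln N)^7$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}: Application to Activity Detection}\label{sec:main}
First, one bound for both estimators is derived for arbitrary codebooks.

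\begin{Proposition}\label{prop:K}
Let $\tau:=\tau_S(\B A)>0$, let $\B x\geq0$ be $S$-sparse, and let $\B X=\mathcal A(\B x)+\Sig$. Let $\epsilon>0$, $p\in(0,1)$ and $\ell:=\ln\frac2{1-p}$. If
\[
K\geq3600\,M(M+\ell)\max\left\{1,\frac{\norm{\B X}_{\op}^2}{\tau^2\epsilon^2}\right\},
\]
then with probability at least $p$ all minimizers $\B z$ of \eqref{eq:nnls} and \eqref{eq:ml} obey $\norm{\B x-\B z}_1\leq\epsilon$.
\end{Proposition}
\begin{proof}
The vectors $\B X^{-\frac12}\B y_k$ are independent with law $\mathcal{CN}(0,\B I)$. They are therefore the columns of $\B U\B N$, where $\B U:=2^{-\frac12}[\B I,\ \ii\B I]$ and $\B N\in\mathbb R^{2M\times K}$ has independent standard normal entries. By \cite[Theorem~II.13]{ds}, for $K\geq2M$ and $u>0$, all $2M$ singular values of $\B N$ are within $\sqrt{2M}+u$ of $\sqrt K$ with probability at least $1-2\exp(-u^2/2)$. Take $u:=\sqrt{2\ell}$, so that this probability is $p$. The number $\rho:=(\sqrt{2M}+u)/\sqrt K$ obeys $\rho^2\leq4(M+\ell)/K\leq1$. Since $\B U\B U^H=\B I$, on this event
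\[
\Delta:=\norm{\B X^{-\frac12}\B W\B X^{-\frac12}-\B I}_2\leq\sqrt M\norm{\tfrac1K\B N\B N^T-\B I}_{\op}\leq3\sqrt M\rho\leq\frac1{10}\min\left\{1,\frac{\tau\epsilon}{\norm{\B X}_{\op}}\right\}.
\]
In particular $\B W$ is positive definite.

A minimizer of \eqref{eq:nnls} obeys $\norm{\mathcal A(\B z-\B x)}_2\leq2\norm{\B W-\B X}_2\leq2\Delta\norm{\B X}_{\op}$. For a minimizer of \eqref{eq:ml}, Theorem~\ref{thm:robust} with $\chi=3$ and $\mathcal H=\{\mathcal A(\B z')+\Sig:\B z'\geq0\}$ gives $\norm{\mathcal A(\B z-\B x)}_2\leq10\Delta\norm{\B X}_{\op}$. Both bounds are at most $\tau\epsilon$. As $\B z-\B x$ has at most $S$ negative entries, $\tau\norm{\B z-\B x}_1\leq\norm{\mathcal A(\B z-\B x)}_2\leq\tau\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The columns have unit norm, so $\norm{\B X}_{\op}\leq\norm{\B x}_1+\norm{\Sig}_{\op}$. Further, $3600M(M+\ell)\leq CN^2\ell$ because $\ell\geq\ln2$. By Theorem~\ref{thm:codebook}, condition \eqref{eq:K} with a large enough $C$ implies the condition of Proposition~\ref{prop:K}.
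\end{proof}

\section{Number of Receive Antennas}\label{sec:antennas}
In this section \eqref{eq:K} is compared with lower bounds that hold for every estimator. Let $\Sig=\B I$ and $S\geq1$. Say that $K$ antennas \emph{suffice} for a codebook if some estimator $\B z$ achieves $\norm{\B x-\B z}_1\leq\frac14$ with probability at least $\frac34$ for each $S$-sparse $\B x\geq0$ with $\norm{\B x}_1=1$. In this sense $\exp(C\theta^{-10}(\ln N)^7)$ antennas suffice in Theorem~\ref{thm:main}. The first bound below adapts the cancellation between adjacent spikes that underlies \cite[Theorem~3]{mc}. The second is a statistical counterpart of \cite[Theorem~5.2]{nnlr}.

\begin{Proposition}\label{prop:lower}
Let $\B A$ have unit norm columns, and assume that $K$ antennas suffice.
\begin{enumerate}
\item If $N\geq2S$ and $a_{m,n}=\gamma_m\exp(\ii\omega_mn)$, where all $\omega_m$ lie in an interval of length $\Omega$, then $K\geq\frac18(2/\Omega)^{4S-2}$.
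\item If $N>4S$, then $K\geq\frac18\big((\frac N{4S})^{S/(2M^2)}-1\big)^2$.
\end{enumerate}
\end{Proposition}
\begin{proof}
Let $\B x,\B x'$ be two admissible vectors with $\norm{\B x-\B x'}_1\geq1$, and let $\B X,\B X'\succeq\B I$ be their covariance matrices. The two events of success are disjoint, so the two laws of the data have total variation distance at least $\frac12$. For one antenna the two Kullback--Leibler divergences between these laws add up to
\[
\trace\left(\B X'^{-1}(\B X-\B X')\B X^{-1}(\B X-\B X')\right)\leq\norm{\mathcal A(\B x-\B x')}_2^2.
\]
Pinsker's inequality now yields
\begin{equation}\label{eq:twopoint}
\norm{\mathcal A(\B x-\B x')}_2^2\geq\frac1{2K}.
\end{equation}

For the first claim let $v_n:=(-1)^n2^{2-2S}\binom{2S-1}{n-1}$ for $1\leq n\leq2S$, and $v_n:=0$ otherwise. The positive and negative parts of $\B v$ are admissible and have distance $2$. One has
\[
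\abs{\mathcal A(\B v)_{m,l}}=\abs{\gamma_m\gamma_l}\,2^{2-2S}\abs{1-\mathrm e^{\ii(\omega_m-\omega_l)}}^{2S-1}.
\]
Hence $\norm{\mathcal A(\B v)}_2\leq2(\Omega/2)^{2S-1}$, and \eqref{eq:twopoint} gives the claim.

For the second claim, by \cite[Lemma~10.12]{fr} there are at least $(\frac N{4S})^{S/2}$ subsets of $\{1,\dots,N\}$ of size $S$ whose pairwise intersections have fewer than $S/2$ elements. Their indicator vectors divided by $S$ are admissible and have mutual distances at least $1$. The images under $\mathcal A$ lie in the unit ball of a real Euclidean space of dimension $M^2$, and they are $(2K)^{-\frac12}$-separated by \eqref{eq:twopoint}. A comparison of volumes gives $(\frac N{4S})^{S/2}\leq(1+\sqrt{8K})^{M^2}$.
\end{proof}

For $N\geq2M^2$ the normalized codebook of \cite[Theorem~2.5]{zjc} is of the first type with $\Omega\leq\pi/(N+1-M^2)\leq2\pi/N$. It therefore requires $K\geq\frac18(N/\pi)^{4S-2}$. To compare the bounds, fix $\theta$ and $a>2$, and let $N=\lceil M^a\rceil$ and $S=\lfloor\frac{1-\theta}2M^2\rfloor$ with $M\rightarrow\infty$. Up to constants depending on $\theta$ and $a$, the least sufficient $K$ behaves as follows.
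\begin{center}
\begin{tabular}{ll}
codebook of \cite{zjc}, any estimator & $\ln K\gtrsim S\ln S$\\
codebook \eqref{eq:codebook}, estimators \eqref{eq:nnls} and \eqref{eq:ml} & $\ln K\lesssim(\ln S)^7$\\
any codebook with unit norm columns, any estimator & $\ln K\gtrsim\ln S$
\end{tabular}
\end{center}

Proposition~\ref{prop:K} also improves the guarantee for \eqref{eq:ml} when the codebook is given. Its proof is unchanged if the $\ell_2$ norm replaces the $\ell_1$ norm in both $\tau_S$ and the error. For small $\epsilon$ it requires a multiple of $M^2\norm{\B X}_{\op}^2(\tau\epsilon)^{-2}$ antennas, whereas the bound of \cite{zjc} for this estimator has the factor $M^4$.

Three limitations should be pointed out. The constants are far too large for an implementation, and \eqref{eq:K} improves on the exponential bound only when $S$ is large compared to $\theta^{-10}(\ln N)^6$. At the exact endpoint $S=\lceil\frac12M^2\rceil-1$ only the second statement of Theorem~\ref{thm:codebook} is useful. Finally, it remains open whether polynomially many antennas suffice when $M^2\asymp S$.

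\begin{thebibliography}{99}
\bibitem{zjc} H.~B. Zarucha, P.~Jung and G.~Caire, Robustness of covariance estimators with application in activity detection, arXiv:2510.07044, 2025.
\bibitem{nnlr} H.~B. Zarucha and P.~Jung, Non-negative sparse recovery at minimal sampling rate, arXiv:2409.00503, 2024.
\bibitem{fengler} A.~Fengler, S.~Haghighatshoar, P.~Jung and G.~Caire, Non-Bayesian activity detection, large-scale fading coefficient estimation, and unsourced random access with a massive MIMO receiver, \emph{IEEE Trans. Inf. Theory} 67, 2021.
\bibitem{chen} Z.~Chen, F.~Sohrabi, Y.-F. Liu and W.~Yu, Phase transition analysis for covariance-based massive random access with massive MIMO, \emph{IEEE Trans. Inf. Theory} 68, 2022.
\bibitem{khanna} S.~Khanna and C.~R. Murthy, On the support recovery of jointly sparse Gaussian sources using sparse Bayesian learning, arXiv:1703.04930.
\bibitem{mc} V.~I. Morgenshtern and E.~J. Cand\`es, Super-resolution of positive sources: the discrete setup, \emph{SIAM J. Imaging Sci.} 9, 2016; arXiv:1504.00717.
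\bibitem{dt} D.~L. Donoho and J.~Tanner, Sparse nonnegative solution of underdetermined linear equations by linear programming, \emph{Proc. Natl. Acad. Sci. USA} 102, 2005.
\bibitem{tv} S.~Tavildar and P.~Viswanath, Approximately universal codes over slow-fading channels, \emph{IEEE Trans. Inf. Theory} 52, 2006.
\bibitem{gv} A.~Ganesan and P.~O. Vontobel, On the existence of universally decodable matrices, \emph{IEEE Trans. Inf. Theory} 53, 2007.
\bibitem{rtv} A.~Ramamoorthy, L.~Tang and P.~O. Vontobel, Universally decodable matrices for distributed matrix-vector multiplication, arXiv:1901.10674, 2019.
\bibitem{pv} P.~Pal and P.~P. Vaidyanathan, Nested arrays: a novel approach to array processing with enhanced degrees of freedom, \emph{IEEE Trans. Signal Process.} 58, 2010.
\bibitem{ds} K.~R. Davidson and S.~J. Szarek, Local operator theory, random matrices and Banach spaces, in \emph{Handbook of the Geometry of Banach Spaces}, Vol.~I, North-Holland, 2001.
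\bibitem{fr} S.~Foucart and H.~Rauhut, \emph{A Mathematical Introduction to Compressive Sensing}, Birkh\"auser, 2013.
\end{thebibliography}
\end{document}
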